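# On the role of boundary curvature in the Henig relaxation of a state-constrained Neumann control problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how the shape of the domain affects the Henig relaxation of a Neumann control problem with pointwise bounds on the trace of the state. We give an answer for bounded convex $C^{1,\alpha}$ domains in $\mathbb R^N$, $N\ge3$, assuming regular data, constant state bounds, and control bounds that are strictly inactive at the optimum. In the interior of the active set, the Lagrange multiplier equals the optimal control times the mean curvature measure $H$ of the boundary, up to an integrable function. The squared norms of the relaxed multipliers are at most of the order of the Willmore energy measured at an explicit scale. On every such domain this order is attained for some smooth data. Hence the relaxed multipliers stay bounded for all data if and only if $H\in L^2$. The error in the optimal value is $O(\varepsilon^{(2+2\alpha)/(3+\alpha)})$ in every dimension. For each $\alpha\in(0,1)$ we give an example in which this order is exact and the multiplier is not a function.

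**Keywords:** boundary control, state constraints, Henig dilating cone, Lagrange multiplier, mean curvature, Willmore energy

## 1. Introduction

Lagrange multipliers for pointwise state constraints are, as a rule, only measures (see Casas, 1993). Their structure is best understood for distributed control. There, under regularity assumptions on the active set, the singular part lies on the boundary of that set (Bergounioux and Kunisch, 2003), and for regular bounds the multiplier belongs to $H^{-1}$ (Casas, Mateos and Vexler, 2014). For Neumann control, the finer analysis has mostly concerned constraints in an interior subdomain (Krumbiegel, Meyer and Rösch, 2010) or controls measured in an energy norm (Gong and Tan, 2023).

Kogut, Leugering and Schiel (2016), cited below as KLS, treat a Neumann problem whose state is constrained on the boundary itself. As in the conical regularization of Khan and Sama (2013), they enlarge the ordering cone to a Henig dilating cone with parameter $\varepsilon$. The relaxed problems have multipliers $\mu^\varepsilon$ in $L^2$. Theorem 9 of KLS yields an $L^2$ multiplier for the original problem if the $\mu^\varepsilon$ remain bounded as $\varepsilon\to0$. This hypothesis is verified there only in a case where the $\mu^\varepsilon$ vanish. Abstract stability estimates for conical regularization (Jadamba, Khan and Sama, 2019; Khan and Sama, 2021) relate the error to the existence or the size of multipliers, so they leave the same point to be decided.

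The question of this paper is: *on which domains does this hypothesis hold for all regular data, and what do the Henig multipliers measure when it fails?* We work with convex $C^{1,\alpha}$ domains, constant state bounds and strictly inactive control bounds. Let $H$ be the mean curvature measure of the boundary and $u^0$ the optimal control. We show that, up to an integrable function, the multiplier $\mu^0$ is dominated by $|u^0|H$ and equals $u^0H$ in the interior of the active set. Thus the edge of the active set creates no singular part of its own, while the boundary of the domain can create one inside the active set.

Our second aim is the exact worst-case order of the relaxation. Let $\mathcal W(r)$ be the Willmore energy $\int H^2$, computed after averaging $H$ over balls of radius $r$. Choose $r_\varepsilon$ with $r_\varepsilon^4\mathcal W(r_\varepsilon)\asymp\varepsilon^2$. Then $\|\mu^\varepsilon\|^2\le C\mathcal W(r_\varepsilon)$, and the error in the optimal value is at most $C\varepsilon\mathcal W(r_\varepsilon)^{1/2}$. On each domain of the class, both orders are attained for suitable smooth data.

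Two known ideas lie behind the proofs. First, the square of the Dirichlet-to-Neumann map is close to the boundary Laplacian, and on smooth boundaries curvature enters the next term. See Girouard et al. (2022), where the two quadratic forms are compared on $C^{1,1}$ boundaries. Second, the reaction force in an obstacle problem can be estimated by a bounded penalization, in the tradition of Lewy and Stampacchia (1970). The new ingredient is a local identity at critical points of the trace, which remains valid when the curvature is a singular measure.

## 2. The boundary control problem and its relaxation

Let $\Omega\subset\mathbb R^N$, $N\ge3$, have boundary $\Gamma$, outer normal $\nu$ and surface measure $\sigma$. We put $n=N-1$ and write $\|\cdot\|_q$ for the norm of $L^q(\Gamma)$. The problem is

$$I(u,y)=\frac12\int_\Omega|y-y_d|^2dx+\frac12\int_\Gamma|u-w_d|^2d\sigma\to\inf,\tag{1}$$

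$$-\Delta y=h\ \text{ in }\Omega,\qquad \partial_\nu y=u,\quad u_a\le u\le u_b,\quad 0\le y\le\zeta\ \text{ on }\Gamma.\tag{2}$$

The following hypotheses are in force throughout.

**(H1)** $\Omega$ is bounded and convex, and $\Gamma$ is of class $C^{1,\alpha}$ with $0<\alpha<1$.

**(H2)** $h\in C^1(\overline\Omega)$, $y_d\in L^\infty(\Omega)$, $w_d\in C^{1,\alpha}(\Gamma)$, and $\zeta$ is a positive constant.

We fix $\beta\in(0,\alpha)$. Positive constants $c,C$ may depend on $\Omega$, $\beta$ and the data, and $X\asymp Y$ means $cY\le X\le CY$.

Let $P$ denote harmonic extension and $\mathcal D=\partial_\nu P$ the Dirichlet-to-Neumann map. We use three known facts.

**(E1)** $\mathcal D$ is self-adjoint in $L^2(\Gamma)$ with domain $H^1(\Gamma)$, and $\|\mathcal D\varphi\|_2+\|P\varphi\|_{L^2(\Omega)}\asymp\|\varphi\|_{H^1(\Gamma)}$ (Jerison and Kenig, 1981; Verchota, 1984).

**(E2)** Let $y\in H^1(\Omega)$ and $\Delta y\in L^\infty(\Omega)$. If $y|_\Gamma\in C^{1,\alpha}(\Gamma)$ or $\partial_\nu y\in C^{0,\alpha}(\Gamma)$, then $y\in C^{1,\alpha}(\overline\Omega)$. Its norm is bounded linearly by these data and $\|y\|_{L^2(\Omega)}$ (Gilbarg and Trudinger, 2001, Section 8.11; Lieberman, 2013, Chapter 5).

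**(E3)** The Poisson kernel is at most $C\operatorname{dist}(x,\Gamma)|x-\xi|^{-N}$ (Widman, 1967). The symmetric Neumann function $\mathcal G$, normalized to have zero mean on $\Gamma$, satisfies $|\mathcal G(x,\xi)|\le C|x-\xi|^{1-n}$ and $|\nabla_x\mathcal G(x,\xi)|\le C|x-\xi|^{-n}$ (see Kenig, Lin and Shen, 2013).

By (E2), the adjoint $P^*$ maps $L^\infty(\Omega)$ into $L^\infty(\Gamma)$. Hence $P^*P$ is bounded on $L^q(\Gamma)$ for $2\le q\le\infty$. Also, for $p\in L^2(\Gamma)$ with mean $\bar p$ and a finite measure $m$ on $\Gamma$,

$$\int_\Gamma p\,\mathcal D\varphi\,d\sigma=\int_\Gamma\varphi\,dm\quad\forall\varphi\in C^{1,\alpha}(\Gamma)\quad\Longrightarrow\quad p=\bar p+\mathcal Gm,\tag{3}$$

where $\mathcal Gm=\int\mathcal G(\cdot,\xi)\,dm(\xi)$. To see this, test with $\varphi=\mathcal G(f\sigma)$, $f\in C^{0,\alpha}(\Gamma)$.

We take the trace of the state as the unknown. Let $z\in H_0^1(\Omega)$ solve $-\Delta z=h$. The solutions of the state equation with $u\in L^2(\Gamma)$ are the pairs

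$$y_g=z+Pg,\qquad u_g=\partial_\nu z+\mathcal Dg,\qquad g\in H^1(\Gamma).$$

The functional $J(g)=I(u_g,y_g)$ satisfies

$$J(g+\varphi)=J(g)-\langle\mu[g],\varphi\rangle+Q(\varphi),\tag{4}$$

where $Q(\varphi)=\frac12\|\mathcal D\varphi\|_2^2+\frac12\|P\varphi\|^2_{L^2(\Omega)}\asymp\|\varphi\|^2_{H^1(\Gamma)}$ and

$$\langle\mu[g],\varphi\rangle=\int_\Gamma(w_d-u_g)\,\mathcal D\varphi\,d\sigma+\int_\Omega(y_d-y_g)\,P\varphi\,dx.\tag{5}$$

Let $g^0$ be the unique minimizer of $J$ subject to $0\le g\le\zeta$, and let $(u^0,y^0)$ be the corresponding pair. The *Lagrange multiplier* is $\mu^0=\mu[g^0]\in H^{-1}(\Gamma)$. It is the normal derivative of the adjoint state $p$, which solves $-\Delta p=y^0-y_d$ with $p|_\Gamma=w_d-u^0$.

Whenever the relaxed problem is considered, we also assume:

**(H3)** $u_a+\tau\le u^0\le u_b-\tau$ for some $\tau>0$. Infinite bounds are allowed.

Then $(u^0,y^0)$ solves (1)–(2). Theorem 1 shows that $u^0$ is bounded, so (H3) holds for all sufficiently wide constant bounds.

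Let $\mathbb W=L^2(\Gamma)^2$ with its Hilbert norm, and let $\Lambda$ be the cone of nonnegative pairs. Put $\ell(w)=\int_\Gamma(w_1+w_2)\,d\sigma$ and $F(g)=(g,\zeta-g)$. The base and the dilating cone used in KLS are

$$B=\{w\in\Lambda:\ell(w)=1\},\qquad\Lambda_\varepsilon=\operatorname{cl}\{t(b+\varepsilon v):t\ge0,\ b\in B,\ \|v\|_{\mathbb W}\le1\}.$$

Let $g^\varepsilon$ minimize $J$ on $\mathcal U=\{g:u_a\le u_g\le u_b\}$ subject to $F(g)\in\Lambda_\varepsilon$. The relaxation error is

$$\mathcal E(\varepsilon)=J(g^0)-J(g^\varepsilon)\ge0.$$

A *Henig multiplier* is an element $\mu^\varepsilon$ of the dual cone $\Lambda_\varepsilon^*\subset\mathbb W$ such that

$$J(g^\varepsilon)\le J(g)-(\mu^\varepsilon,F(g))_{\mathbb W}\qquad\forall g\in\mathcal U.\tag{6}$$

One exists because $F(g^0)\in\operatorname{int}\Lambda_\varepsilon$. Up to sign and a factor 2, these are the multipliers of Lemma 7 in KLS. Our statements hold for every choice of $\mu^\varepsilon$.

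**Lemma 1** *Let $d(t)=\operatorname{dist}(t,[0,\zeta])$, $\ell_0=\zeta\sigma(\Gamma)$, and $0<\varepsilon,\varepsilon'\le(2\|\ell\|)^{-1}$.*

*(i) If $F(g)\in\Lambda_\varepsilon$, then $\|d(g)\|_2=\operatorname{dist}(F(g),\Lambda)\le2\ell_0\varepsilon$.*

*(ii) If $\|\varphi\|_2\le\ell_0\varepsilon/2$, then $F(g^0+\varphi)\in\Lambda_\varepsilon$.*

*(iii) $\ell_0\varepsilon\|\mu^\varepsilon\|_{\mathbb W}\le\mathcal E(\varepsilon)$ and $\mathcal E(\varepsilon')-\mathcal E(\varepsilon)\le2\ell_0\varepsilon'\|\mu^\varepsilon\|_{\mathbb W}$.*

**Proof** Note that $\ell(F(g))=\ell_0$ for all $g$. If $w=t(b+\varepsilon v)$, then $\ell(w)\ge t/2$, so $\operatorname{dist}(w,\Lambda)\le2\varepsilon\ell(w)$. This passes to the closure and gives (i). Assertion (ii) follows from $F(g^0)\in\ell_0B$.

Since $\mu^\varepsilon\in\Lambda^*_\varepsilon$, we have $(\mu^\varepsilon,b)\ge\varepsilon\|\mu^\varepsilon\|$ for $b\in B$. For (iii), take $g=g^0$ in (6), and then take $g=g^{\varepsilon'}$ and use (i). □

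## 3. The curvature measure and the Willmore energy at a given scale

The *chart at* $x_0\in\Gamma$ is an orthonormal coordinate system with $x_0=0$ and $\nu(x_0)=-e_N$. In a cylinder whose size does not depend on $x_0$, we have $\Omega=\{x_N>\psi(x')\}$. Here $\psi\ge0$ is convex, $\psi(0)=0$ and $|\nabla\psi|\le1/2$. We write $\tilde f(x')=f(x',\psi(x'))$. The radii $r,s$ of local estimates are at most a number $r_0$, chosen so small that all their fixed multiples occurring below stay within the charts.

If $\Gamma$ is smooth, its mean curvature measure $H$ is the sum of the principal curvatures times $\sigma$. This notion extends to all convex bodies and is weakly continuous under Hausdorff convergence (Schneider, 2014, Section 4.2). The measure $H$ is finite, nonnegative and nonzero. Passing to the limit from the smooth case, we have in each chart

$$c\,\Delta\psi\le H\le C\,\Delta\psi,\qquad\int a\,\Phi\,dH=-\int a\,\nabla\psi\cdot\nabla\tilde\Phi\,dx',\tag{7}$$

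where $a=(1+|\nabla\psi|^2)^{-1/2}$ and $\Phi$ is smooth and supported in the chart. We say that a measure belongs to $L^q(\Gamma)$ if it has such a density with respect to $\sigma$.

Put $\Gamma(x,r)=\{\xi\in\Gamma:|\xi-x|\le r\}$. For a measure $m\ge0$ on $\Gamma$, let $m_r(x)=r^{-n}m(\Gamma(x,r))$. Since $\sigma(\Gamma(x,r))\asymp r^n$, Fubini's theorem gives

$$\|m_r\|_2^2\le C\int m_{2r}\,dm,\qquad\int m_r\,dm\le C\|m_{2r}\|_2^2.\tag{8}$$

**Definition 1** *The Willmore energy of $\Gamma$ at scale $r$ is $\mathcal W(r)=\|H_r\|_2^2$.*

We compare $H_r$ with the oscillation of the normal, $\rho(x,r)=\max_{\Gamma(x,r)}|\nu-\nu(x)|$, which is defined for all $r>0$.

**Lemma 2** *For $x\in\Gamma$ and $s\le r$:*

*(i) $rH_r(x)\le C\rho(x,4r)\le Cr^\alpha$ and $\rho(x,r)\le CrH_{8r}(x)$;*

*(ii) $c\,\mathcal W(r)\le\mathcal W(s)\le C(r/s)\,\mathcal W(r)$ and $c\le\mathcal W(r)\le Cr^{\alpha-1}$;*

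*(iii) $\mathcal W$ is bounded if $H\in L^2(\Gamma)$, and otherwise $\mathcal W(r)\to\infty$ as $r\to0$.*

**Proof** (i) Testing $\Delta\psi$ with a cutoff function gives
$$H(\Gamma(x,r))\le Cr^{n-1}\sup_{|x'|\le2r}|\nabla\psi|,$$
which is the first claim. Let $\bar\psi(t)$ be the mean of $\psi$ over $|x'|=t$. It is convex and vanishes at $0$, so
$$\bar\psi(t)\le t\bar\psi'(t)=Ct^{2-n}\Delta\psi(\{|x'|<t\}).$$
Since $\psi$ is nonnegative and convex, hence subharmonic,
$$\rho(x,r)\le C\sup_{|x'|\le r}|\nabla\psi|\le\frac Cr\sup_{|x'|\le2r}\psi\le\frac Cr\,\bar\psi(4r)\le CrH_{8r}(x).$$

(ii) Fubini's theorem gives $H_r\le C(H_s\sigma)_{2r}$. The operators $f\mapsto(f\sigma)_{2r}$ are uniformly bounded in $L^2(\Gamma)$, so $\mathcal W(r)\le C\mathcal W(s)$. By (i), $sH_s\le C\rho(\cdot,4r)\le CrH_{32r}$. With (8) we obtain
$$\mathcal W(s)\le C\frac rs\int H_sH_{32r}\,d\sigma\le C\frac rs\int H_{33r}\,dH\le C\frac rs\,\mathcal W(66r)\le C\frac rs\,\mathcal W(r).$$
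The last two bounds in (ii) follow from $\|H_r\|_1\asymp H(\Gamma)$ and $\|H_r\|_\infty\le Cr^{\alpha-1}$.

(iii) The first assertion follows from the boundedness of the averaging operators. Conversely, $H_r\sigma$ converges weakly to a positive multiple of $H$. So boundedness of $\mathcal W$ along a sequence $r\to0$ implies $H\in L^2(\Gamma)$. □

The lower order terms will be measured by
$$\omega(x)=\int_\Gamma|x-\xi|^{\beta-n}\,dH(\xi),\qquad M=H+\omega\sigma .$$
The operator $\mathcal R$ with kernel $|x-\xi|^{\beta-n}$ is bounded on every $L^q(\Gamma)$, $1\le q\le\infty$. We always have $\omega\ge c$ and $\omega\in L^1(\Gamma)$, and $\omega\in L^q(\Gamma)$ whenever $H\in L^q(\Gamma)$. By Lemma 2(i), $\omega$ is bounded if $\alpha+\beta>1$.

**Lemma 3** *We have $\|M_r\|_2^2\le C\mathcal W(r)$ and $\|M_r\|_\infty\le Cr^{\alpha-1}$. Moreover,*
$$T(x,r):=\int_r^\infty t^{\beta-2}\rho(x,t)\,dt\le C\inf_{\Gamma(x,r)}\omega.\tag{9}$$

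**Proof** The mean of $|\cdot-\xi|^{\beta-n}$ over $\Gamma(x,r)$ is comparable to $(r+|x-\xi|)^{\beta-n}$, which is symmetric in $x$ and $\xi$. Hence $(\omega\sigma)_r\le C\mathcal RH_r$, and $\|M_r\|_q\le C\|H_r\|_q$ for all $q$. By Lemma 2(i) and Fubini's theorem,
$$T(x,r)\le C+C\int_r^{r_0}t^{\beta-1-n}H(\Gamma(x,8t))\,dt\le C\int_\Gamma(r+|x-\xi|)^{\beta-n}dH(\xi).$$
The last integral does not exceed the value of $\omega$ at any point of $\Gamma(x,r)$. □

Fix a radial function $0\le\eta\in C_c^\infty(\mathbb R^n)$ with integral 1, supported in $\{1/2<|x'|<1\}$. Using the chart at $x_0$, define
$$A_rf(x_0)=\int\tilde f(rx')\,\eta(x')\,dx'.$$

**Lemma 4** *For Lipschitz functions $f$ on $\Gamma$,*
$$\int|A_rf|\,dM\le C\mathcal W(r)^{1/2}\|f\|_2,\qquad\int|f-A_rf|\,dM\le Cr\mathcal W(r)^{1/2}\|\nabla_\Gamma f\|_2.$$

**Proof** We have $|A_sf|\le C(|f|\sigma)_{2s}$. Integration along rays gives $|A_sf-A_{s/2}f|\le Cs(|\nabla_\Gamma f|\sigma)_{2s}$. For any $v\ge0$,
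$$\int(v\sigma)_{2s}\,dM=\int vM_{2s}\,d\sigma\le C\mathcal W(s)^{1/2}\|v\|_2.$$
This proves the first estimate. For the second, sum over $s=2^{-j}r$, $j\ge0$. Lemma 2(ii) gives $\sum s\mathcal W(s)^{1/2}\le Cr\mathcal W(r)^{1/2}$. □

By density, functions in $H^1(\Gamma)$ have a trace in $L^1(M)$. The trace map is bounded and order-preserving, and Lemma 4 holds on $H^1(\Gamma)$.

## 4. Structure of the Lagrange multiplier

We first choose a test function adapted to the averages $A_r$. Let
$$\chi(t)=\int_t^\infty\frac{1}{|S^{n-1}|\,s^{n-1}}\int_{s<|x'|<2s}\eta\,dx'\,ds .$$
This function is smooth and nonincreasing. It is a positive constant on $[0,1/4]$ and vanishes on $[1,\infty)$. In $\mathbb R^n$ we have $\Delta[\chi(|x'|)]=\eta(x')-2^n\eta(2x')$. Hence, in the chart at $x_0$,
$$-\int\nabla\tilde g\cdot\nabla[\chi(|x'|/r)]\,dx'=r^{n-2}(A_rg-A_{r/2}g)(x_0).\tag{10}$$

**Lemma 5** *Suppose that $y_g\in C^{1,\beta}(\overline\Omega)$ and $\nabla_\Gamma g(x_0)=0$. Put $S=1+\|y_g\|_{C^{1,\beta}(\overline\Omega)}$ and $\Phi(x)=\chi(|x-x_0|/r)$. Then*
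$$\Big|\langle\mu[g],\Phi\rangle-u_g(x_0)\int\Phi\,dH-r^{n-2}(A_rg-A_{r/2}g)(x_0)\Big|\le CS\int\Phi\,\omega\,d\sigma,\tag{11}$$
*where $C$ does not depend on $g$, $x_0$ or $r$.*

**Proof** We work in the chart at $x_0$ and abbreviate $y=y_g$, $u=u_g$, $\rho(t)=\rho(x_0,t)$, $T=T(x_0,r)$. Write $X\approx Y$ if $|X-Y|\le CSr^nT$. By (9), such errors are allowed in (11). Since $\rho$ is nondecreasing and equals 2 beyond $\operatorname{diam}\Omega$,
$$1+r^{\beta-1}\rho(2r)\le CT.\tag{12}$$

For $V\in C(\overline\Omega)$ put
$$L(V)=\int_\Gamma V\partial_\nu\Phi\,d\sigma-\int_\Omega V\Delta\Phi\,dx.$$
If $V$ is $C^1$ up to the boundary, then $L(V)=\int_\Omega\nabla V\cdot\nabla\Phi\,dx$. Thus $\int u\,\mathcal D\Phi\,d\sigma=L(Pu)$ for $u\in C^{1,\alpha}(\Gamma)$, and by uniform approximation for all continuous $u$. The functions $\mathcal Dw_d$ and $P^*(y_d-y)$ are bounded by $CS$. Therefore (5) gives
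$$\langle\mu[g],\Phi\rangle\approx-L(Pu).$$

*Step 1: replacing $Pu$ by $-\partial_Ny$.* Let $E=Pu+\partial_Ny$ and $\nu_0=-e_N$. Since $\nabla y(0)=u(0)\nu_0$, on $\Gamma$ we have
$$E=(\nu-\nu_0)\cdot\nabla y=(\nu-\nu_0)\cdot(\nabla y-\nabla y(0))-\tfrac12u(0)|\nu-\nu_0|^2.$$
Hence $|E(\xi)|\le CS|\xi|^\beta\rho(|\xi|)$ for all $\xi\in\Gamma$.

In $\Omega$ we have $\Delta E=-\partial_Nh$, so (E2) gives $|E-P(E|_\Gamma)|\le C\operatorname{dist}(\cdot,\Gamma)$. For $x\in\overline\Omega$ with $|x|\le r$, the bound on the Poisson kernel and (12) yield
$$|E(x)|\le Cr+CSr^\beta\rho(2r)+CSr\int_{\Gamma\setminus\Gamma(0,2r)}|\xi|^{\beta-N}\rho(|\xi|)\,d\sigma\le CSrT.$$
Consequently $|L(E)|\le CSr^nT$, and $\langle\mu[g],\Phi\rangle\approx L(\partial_Ny)$.

*Step 2: an exact formula.* Let $\nabla'$ be the gradient in the first $n$ variables. If $y$ is $C^2$, then
$$\nabla\partial_Ny\cdot\nabla\Phi=\sum_{i=1}^n\big[\partial_N(\partial_iy\,\partial_i\Phi)-\partial_i(\partial_iy\,\partial_N\Phi)\big]+\Delta y\,\partial_N\Phi .$$
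Since $\nu\,d\sigma=(\nabla\psi,-1)\,dx'$, the divergence theorem gives
$$L(\partial_Ny)=-\int\widetilde{\nabla'y}\cdot\nabla\tilde\Phi\,dx'-\int_\Omega h\,\partial_N\Phi\,dx.\tag{13}$$
Our $y$ belongs to $C^2(\Omega)\cap C^1(\overline\Omega)$. We obtain (13) for it by applying the formula to $y(\cdot+te_N)$ and letting $t\downarrow0$. The last integral in (13) is $O(r^n)$.

*Step 3: the curvature term.* The chain rule gives $\widetilde{\nabla'y}=\nabla\tilde g-\widetilde{\partial_Ny}\,\nabla\psi$. For $|x'|\le r$,
$$|\widetilde{\partial_Ny}+u(0)|+|\nabla\tilde g|\le CSr^\beta,\qquad|\nabla\psi|+r^{-1}\psi\le C\rho(2r).$$
By (12) and (13),
$$\langle\mu[g],\Phi\rangle\approx-\int\nabla\tilde g\cdot\nabla\tilde\Phi\,dx'-u(0)\int\nabla\psi\cdot\nabla\tilde\Phi\,dx'.$$
We have $|\nabla\tilde\Phi-\nabla[\chi(|x'|/r)]|\le C\rho(2r)/r$. So the first term differs from (10) by at most $CSr^{n-1+\beta}\rho(2r)$.

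In (7), $|1-a|\le C\rho(2r)^2\le Cr^\beta\rho(2r)$, and $H(\Gamma(0,r))\le Cr^{n-1}$. So the second term differs from $u(0)\int\Phi\,dH$ by at most $CSr^{n-1+\beta}\rho(2r)$ as well. By (12), both errors are admissible. □

**Theorem 1** *Assume (H1)–(H2). Then $y^0\in C^{1,\alpha}(\overline\Omega)$ and $\mu^0$ is a finite measure. Its positive and negative parts are carried by $\mathcal A_+=\{g^0=\zeta\}$ and $\mathcal A_-=\{g^0=0\}$, respectively. Moreover,*
$$|\mu^0|\le|u^0|H+C\omega\sigma\quad\text{on }\Gamma,\tag{14}$$
$$|\mu^0-u^0H|\le C\omega\sigma\quad\text{on the relative interior of }\mathcal A_+\cup\mathcal A_-.\tag{15}$$
*If $\alpha>1/2$, then $\omega$ can be replaced by 1.*

**Proof** *Step 1: penalization.* For $\lambda\ge1$, let $g=g_\lambda$ minimize
$$J(g)+\lambda\int d(g)\,dM$$
over $H^1(\Gamma)$. The penalty is convex and continuous by Lemma 4. Comparison with the function $0$ gives $\|g\|_{H^1}\le C$. In Steps 1–3, constants do not depend on $\lambda$. The optimality condition reads
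$$\mu[g]=\lambda\theta M,\qquad\theta(x)\in\partial d(g(x))\subset[-1,1]\quad M\text{-a.e.}\tag{16}$$

*Step 2: regularity.* Let $p=w_d-u_g$. By (3), (5) and (16),
$$p=\bar p+\lambda\mathcal G(\theta M)+\mathcal G\big(P^*(z+Pg-y_d)\sigma\big),\qquad g=\bar g+\mathcal G\big((u_g-\partial_\nu z)\sigma\big).$$
A dyadic decomposition and (E3) show that $\|\mathcal Gm\|_{C^{0,\alpha}}\le Ck$ whenever $|m|(\Gamma(x,r))\le kr^{n-1+\alpha}$ for all $x,r$. By Lemma 3, this applies to $m=\theta M$ with $k=C$.

Furthermore, $\mathcal G$ maps $L^q$ into $L^{q_1}$ when $0\le1/q-1/q_1<1/n$. Thus $\|g\|_q\le C\lambda$ with $q\ge2$ implies $\|p\|_q\le C\lambda$, and then $\|g\|_{q_1}\le C\lambda$. After finitely many steps, $\|g\|_\infty\le C\lambda$. It follows that $\|p\|_{C^{0,\alpha}}\le C\lambda$, and (E2) gives $\|y_g\|_{C^{1,\alpha}}\le C\lambda$.

Since $\|y_g\|_{L^2(\Omega)}\le C$ and $\beta<\alpha$, Ehrling's lemma yields
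$$S=1+\|y_g\|_{C^{1,\beta}}=o(\lambda)\quad\text{as }\lambda\to\infty.\tag{17}$$

*Step 3: the penalty is exact.* Let $x_0$ be a maximum point of $g$. Then $A_rg(x_0)\le g(x_0)$, and $A_rg(x_0)\to g(x_0)$ as $r\to0$. Hence $A_rg(x_0)\le A_{r/2}g(x_0)$ for some arbitrarily small radii $r$. For these radii, Lemma 5 gives
$$\langle\mu[g],\Phi\rangle\le u_g(x_0)\int\Phi\,dH+CS\int\Phi\,\omega\,d\sigma\le CS\int\Phi\,dM.\tag{18}$$
If $g(x_0)>\zeta$, then $\theta=1$ near $x_0$, and (18) forces $\lambda\le CS$. By (17), this is impossible for large $\lambda$. The same argument at a minimum point shows that $g\ge0$.

Fix such a $\lambda$. The penalty vanishes on all functions with $0\le g\le\zeta$, so $g_\lambda=g^0$. The first assertions of the theorem now follow from Step 2 and (16).

*Step 4: differentiation.* For any measure $m$,
$$\int\Phi\,dm=\int_0^1|\chi'(t)|\,m(\Gamma(x_0,tr))\,dt.$$
Let $m$ be one of $\mu^0$, $H$, $\omega\sigma$, all of which are absolutely continuous with respect to $M$. By the Besicovitch differentiation theorem, $\int\Phi\,dm\big/\int\Phi\,dM$ tends to $(dm/dM)(x_0)$ for $M$-almost every $x_0$.

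Every point of $\mathcal A_+$ is a maximum point of $g^0$. So the first inequality in (18) gives $0\le\mu^0\le u^0H+C\omega\sigma$ on $\mathcal A_+$. Likewise, $0\ge\mu^0\ge u^0H-C\omega\sigma$ on $\mathcal A_-$. This proves (14).

At an interior point of $\mathcal A_\pm$, the term $A_rg^0-A_{r/2}g^0$ in (11) vanishes for all small $r$, and we obtain (15). Finally, if $\alpha>1/2$, we can choose $\beta$ with $\alpha+\beta>1$. □

We next show that on every domain there are data for which the multiplier detects all of the curvature. The argument uses the classical subharmonicity of the modulus of the gradient of a harmonic function.

**Proposition 1** *Assume (H1), and let $\zeta>0$ and $w_d=0$. There exist $h\in C_c^\infty(\Omega)$ and a constant $y_d$ such that*
$$g^0\equiv\zeta,\qquad\min_\Gamma u^0>0,\qquad\mu^0\ge u^0H.$$

**Proof** Let $v$ equal 1 on a closed ball in $\Omega$, vanish on $\Gamma$, and be harmonic in between. The sets $\Omega^t=\{v>t\}$ are convex (Lewis, 1977). Near $\Gamma$, the function $v$ is of class $C^{1,\alpha}$, and $\partial_\nu v<0$ by the Hopf lemma for $C^{1,\alpha}$ domains (Widman, 1967).

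Choose a smooth nondecreasing $\Theta$ with $\Theta(t)=t$ for $t\le1/4$ and $\Theta$ constant for $t\ge1/2$. Put
$$z=-\Theta(v),\qquad h=-\Delta z,\qquad y_d=\zeta+\max|\nabla h|.$$
For $g\equiv\zeta$ we have $u_g=|\nabla z|>0$ on $\Gamma$ and $y_d-y_g\ge|\nabla h|$ in $\Omega$.

Let $q=(|\nabla z|^2+\delta^2)^{1/2}$. From $q\Delta q+|\nabla q|^2=|D^2z|^2-\nabla z\cdot\nabla h$ we get $\Delta q\ge-|\nabla h|$. For small $t$, the surface $\partial\Omega^t$ is smooth, with mean curvature measure $H^t$. The function $z$ is constant on it and harmonic near it, so there
$$\partial_\nu q\,d\sigma=-|\nabla z|^2q^{-1}dH^t.$$

Let $0\le\varphi\in C^{1,\alpha}(\Gamma)$. Apply Green's formula to $q$ and $P\varphi$ in $\Omega^t$, and let $\delta\to0$:
$$\int_{\partial\Omega^t}|\nabla z|\,\partial_\nu P\varphi\,d\sigma\le-\int|\nabla z|\,P\varphi\,dH^t+\int_{\Omega^t}|\nabla h|\,P\varphi\,dx.$$
As $t\to0$, the surfaces converge to $\Gamma$ in $C^1$ and $H^t\to H$ weakly. Together with (5), this gives
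$$\langle\mu[g],\varphi\rangle\ge\int u_g\varphi\,dH\ge0.$$
By density, $\mu[g]$ is nonnegative on all nonnegative $\varphi\in H^1(\Gamma)$. Now (4) shows that $g\equiv\zeta$ is optimal. □

Combining (14) with Proposition 1, we obtain:

**Corollary 1** *Assume (H1), and let $1\le q\le\infty$. The multiplier $\mu^0$ belongs to $L^q(\Gamma)$ for all data satisfying (H2) if and only if $H\in L^q(\Gamma)$.*

## 5. Asymptotic analysis of the Henig relaxed problems

Let $r_\varepsilon$ be the largest of the radii $r=2^{-j}r_0$, $j\ge0$, for which $r^4\mathcal W(r)\le\varepsilon^2$. By Lemma 2(ii), it exists and tends to 0 with $\varepsilon$. For small $\varepsilon$, its maximality and the same lemma give
$$c\varepsilon\le r_\varepsilon^2\,\mathcal W(r_\varepsilon)^{1/2}\le\varepsilon.\tag{19}$$

**Theorem 2** *Assume (H1)–(H3). For all sufficiently small $\varepsilon$,*
$$\mathcal E(\varepsilon)+\|u_{g^\varepsilon}-u^0\|_2^2\le C\varepsilon\,\mathcal W(r_\varepsilon)^{1/2},\qquad\|\mu^\varepsilon\|_{\mathbb W}^2\le C\,\mathcal W(r_\varepsilon).\tag{20}$$
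*For the data of Proposition 1, with any control bounds satisfying (H3),*
$$\mathcal E(\varepsilon)\asymp\varepsilon\,\mathcal W(r_\varepsilon)^{1/2},\qquad\|\mu^\varepsilon\|_{\mathbb W}^2\asymp\mathcal W(r_\varepsilon).\tag{21}$$

**Proof** Write $r=r_\varepsilon$.

*Step 1: upper bounds.* All points of $\mathcal A_\pm$ are critical points of $g^0$, and $|\mu^0|\le CM$. Lemma 5 therefore gives $|A_sg^0-A_{s/2}g^0|\le Cs^2M_s$ on $\mathcal A_\pm$. We sum over $s=2^{-j}r$ and use (8), Lemma 3 and Lemma 2(ii):
$$\int|g^0-A_rg^0|\,d|\mu^0|\le C\sum_s s^2\int M_s\,dM\le C\sum_s s^2\mathcal W(s)\le Cr^2\mathcal W(r).\tag{22}$$

Let $\varphi=g^\varepsilon-g^0$, and decompose it as
$$\varphi=(\varphi-A_r\varphi)+(A_rg^\varepsilon-g^0)+(g^0-A_rg^0).$$
On $\mathcal A_\pm$ we have $\pm(A_rg^\varepsilon-g^0)\le A_r[d(g^\varepsilon)]$. Hence (4), Lemma 4, Lemma 1(i) and (22) yield
$$\mathcal E(\varepsilon)+Q(\varphi)=\langle\mu^0,\varphi\rangle\le C\Big(r\mathcal W(r)^{1/2}\|\varphi\|_{H^1}+\varepsilon\mathcal W(r)^{1/2}+r^2\mathcal W(r)\Big).$$
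Young's inequality and (19) give the first estimate in (20). The second follows from Lemma 1(iii).

*Step 2: lower bound for the error.* We now take the data of Proposition 1, so that $\mu^0\ge cH$. For $\kappa>0$ define
$$\varphi(x)=\kappa r^{2-n}\int_\Gamma\chi\Big(\frac{|x-\xi|}{8r}\Big)\,dH(\xi),\qquad x\in\mathbb R^N.$$
On $\Gamma$ we have $\varphi\ge c\kappa r^2H_{2r}$ and $\varphi+r|\nabla\varphi|\le C\kappa r^2H_{8r}$. By (8), Lemma 2(ii) and (19),
$$\langle\mu^0,\varphi\rangle\ge c\kappa r^2\mathcal W(r),\qquad Q(\varphi)\le C\kappa^2r^2\mathcal W(r),\qquad\|\varphi\|_2\le C\kappa\varepsilon.$$

Lemma 2(i) gives $|D^j\varphi|\le C\kappa r^{1+\alpha-j}$ in $\mathbb R^N$ for $j=0,1,2$. Thus $\|\varphi\|_{C^{1,\alpha}}\le C\kappa$, and $\|\mathcal D\varphi\|_\infty\le C\kappa$ by (E2).

Fix a small $\kappa$ independent of $\varepsilon$. By (H3) and Lemma 1(ii), $g^0+\varphi$ is admissible for the relaxed problem. Therefore
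$$\mathcal E(\varepsilon)\ge\langle\mu^0,\varphi\rangle-Q(\varphi)\ge cr^2\mathcal W(r)\ge c\varepsilon\mathcal W(r)^{1/2}.$$

*Step 3: lower bound for the multiplier.* Let $K\ge1$, let $K\varepsilon$ be small, and put $R=r_{K\varepsilon}\ge r$. With constants independent of $K$, we have $\mathcal W(R)\ge c(r/R)\mathcal W(r)$. By (19),
$$K^2\varepsilon^2\ge R^4\mathcal W(R)\ge c(R/r)^3\varepsilon^2.$$
So $R/r\le CK^{2/3}$ and $\mathcal W(R)\ge cK^{-2/3}\mathcal W(r)$. Lemma 1(iii) and the first two steps now give
$$2\ell_0K\varepsilon\|\mu^\varepsilon\|_{\mathbb W}\ge\mathcal E(K\varepsilon)-\mathcal E(\varepsilon)\ge(cK^{2/3}-C)\,\varepsilon\,\mathcal W(r)^{1/2}.$$
It remains to fix $K$ large. □

This answers the question posed in the Introduction.

**Corollary 2** *For a domain satisfying (H1), the following statements are equivalent:*

*(a) for all data satisfying (H2)–(H3), the Henig multipliers remain bounded in $\mathbb W$ as $\varepsilon\to0$;*

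*(b) for all such data, $\mathcal E(\varepsilon)=O(\varepsilon)$;*

*(c) $\Gamma$ has finite Willmore energy, that is, $H\in L^2(\Gamma)$.*

*Whether or not they hold, (H1)–(H3) imply, for small $\varepsilon$,*
$$\mathcal E(\varepsilon)\le C\varepsilon^{\frac{2+2\alpha}{3+\alpha}},\qquad\|\mu^\varepsilon\|_{\mathbb W}\le C\varepsilon^{-\frac{1-\alpha}{3+\alpha}}.\tag{23}$$

**Proof** The equivalences follow from Theorem 2 and Lemma 2(iii). From $\mathcal W(r)\le Cr^{\alpha-1}$ and (19) we get $r_\varepsilon\ge c\varepsilon^{2/(3+\alpha)}$. Hence $\mathcal W(r_\varepsilon)^{1/2}\le C\varepsilon^{-(1-\alpha)/(3+\alpha)}$, and (20) gives (23). □

## 6. A convex domain with a singular multiplier

On convex $C^{1,1}$ domains, the preceding results give a bounded multiplier $\mu^0$ and $\mathcal E(\varepsilon)=O(\varepsilon)$. We conclude by showing that no smaller Hölder exponent suffices.

**Theorem 3** *For every $N\ge3$ and $\alpha\in(0,1)$, there are a domain satisfying (H1) and smooth data satisfying (H2)–(H3) such that $\mu^0$ has a nonzero singular part with respect to $\sigma$, and*
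$$\mathcal E(\varepsilon)\asymp\varepsilon^{\frac{2+2\alpha}{3+\alpha}},\qquad\|\mu^\varepsilon\|_{\mathbb W}\asymp\varepsilon^{-\frac{1-\alpha}{3+\alpha}}\qquad\text{as }\varepsilon\to0.$$

**Proof** Let $\mathcal C\subset[-1/4,1/4]$ be a self-similar Cantor set of dimension $\alpha$, with natural probability measure $\vartheta$. Then $\vartheta([t-r,t+r])\asymp r^\alpha$ for $t\in\mathcal C$ and $r\le1$. Define $f$ by $f''=\vartheta$ and $f(0)=f'(0)=0$. It is convex, of class $C^{1,\alpha}$, and $0\le f(t)\le|t|$. The domain
$$\Omega=\{x\in\mathbb R^N:|x|^2+f(x_1)<1\}$$
satisfies (H1).

For $|x_1|\le1/2$, its boundary is a surface of revolution with radius $R(t)=(1-t^2-f(t))^{1/2}\in[1/2,1]$. The derivative $R'$ is bounded there, and
$$-2RR''=(2+2R'^2)\,dt+\vartheta.$$
The curvature of the meridians alone therefore gives $H\ge c\,\vartheta\otimes\sigma_{S^{n-1}}$ in cylindrical coordinates. In particular, $H$ charges the $\sigma$-null set $\{x\in\Gamma:x_1\in\mathcal C\}$, and $H_r\ge cr^{\alpha-1}$ on this set. By (8) and Lemma 2(ii), $\mathcal W(r)\asymp r^{\alpha-1}$. Hence $r_\varepsilon\asymp\varepsilon^{2/(3+\alpha)}$.

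Take the data of Proposition 1 and sufficiently wide constant control bounds. By (15), the singular part of $\mu^0$ is $u^0$ times that of $H$, so it is nonzero. The two orders follow from (21). □

**Remark 1** *The lower bounds (21) describe the worst case on a given domain. Other data may give a smaller error, for instance when the state constraints are inactive. On the edge of the active set we have proved only the inequality (14). Domains with corners, nonconstant state bounds and active control bounds are not covered.*
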